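# Likelihood Bounds for Monotone Systems of Independent Classifiers, with Critical Values Free of the Number of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant system is often assessed from tests of its components. Likelihood-ratio methods and *conservative Bayesian inference* (CBI) turn these tests into a claim by taking a worst case, but both need a critical value. We determine how large it must be. Consider a monotone system of independently failing components whose minimal cut sets have at most $r$ members. Make no claim if some component fails more than half of its tests. We prove that the largest expected loss, over parameters whose Poisson log-likelihood is within $4.2\log(1/\alpha)+9(r+1)$ of the maximum, is an upper confidence bound of level $1-\alpha$. The numbers of components and of tests are arbitrary, and the order $r+\log(1/\alpha)$ is necessary for $\alpha\le 1/2$. The same order calibrates CBI with the binomial likelihood, provided each component's failure count and the critical value are small fractions of its number of tests. CBI with a tempered Poisson likelihood needs no bound on $r$.

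**Keywords:** reliability assessment, diverse redundancy, conservative Bayesian inference, likelihood ratio, coherent systems

## 1 Introduction

Safety and security functions are increasingly entrusted to collections of classifiers whose responses are combined by an adjudicator. A good system of this kind fails too rarely to be assessed by counting its own failures. Its components do fail during testing, so the assessor must reason from their records. There may be thousands of unknown probabilities, one for each classifier on each class of demand, and few observed failures for any one of them.

Salako [14] assesses a single classifier by maximising its posterior failure probability over all priors that give the test record a stated probability $\mu$. The solution is an endpoint of a likelihood interval. That paper leaves open how $\mu$ should be justified. It also studies hybrids and adjudicators, taking their component probabilities as known. Joining these two strands raises a question. How small must $\mu$ be for the worst case over a whole redundant system to deserve confidence?

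A natural guess is that $\log\mu$ must drop below the maximum log-likelihood by an amount proportional to the number $d$ of unknowns. We show that no dependence on $d$ is needed. Our contributions are as follows.

1. For monotone systems of independent components with minimal cut sets of size at most $r$, a critical value of order $r+\log(1/\alpha)$ gives a finite-sample confidence bound. We use the Poisson form of the likelihood, and withhold the claim if any component fails too large a fraction of its tests (Theorem 1).
2. The same value works, for every test record, when classifiers are arbitrarily dependent within independent groups. Here the expected loss must be a polynomial of degree at most $r$, with non-negative coefficients, that is affine in each group (Theorem 2).
3. In the first setting, this supplies a justified $\mu$ for CBI when every component is well tested (Corollary 1). Tempering the Poisson likelihood removes the dependence on $r$ (Theorem 3).
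4. Without tempering, neither $r$ nor $\log(1/\alpha)$ can be removed from the critical value (Proposition 1).

Section 2 reviews earlier work and section 3 gives the model. Section 4 states the likelihood bounds, section 5 applies them to CBI, and section 6 gives their limits. Section 7 concludes. The proofs are in the appendices.

## 2 Context and Related Work

Buehler [3] constructed optimal confidence bounds from component tests, for a given ordering of the possible records. In general these require tail probabilities over a sample space whose size is exponential in $d$. Li [10] gives certified algorithms for computing them. Simple exact bounds are known for series systems and for failure-free records [2, 8].

For general structures, Madansky [11] and Myhre and Saunders [13] developed the likelihood-ratio method. Its usual justification is Wilks' theorem [18], with the system fixed and the numbers of tests tending to infinity. That argument says nothing about a large system with rare failures.

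The familiar alternatives pay in other ways.

- Projecting a joint likelihood region requires a critical value of about $d/2$.
- Pooling all failures into one count [8] avoids this, but discards where the failures occurred. The bound then need not converge to the true loss.
- Propagating independent Clopper–Pearson beta distributions, as in melding [6], adds a notional failure to every component. After $n$ failure-free tests of each of $d\ll n$ components in series, it gives a bound of order $d/n$, although order $1/n$ is justified.

For a single bounded mean, Vlassis and Thomas [17] proved Gaffke's conjecture [7], giving a sharp bound that does not depend on the number of possible outcomes. Redundancy makes the expected loss nonlinear, and this is the difficulty we address. We know of no earlier finite-sample critical value for the likelihood-ratio method that covers general monotone systems and is free of $d$.

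CBI [1] has been applied to classifiers in [14, 15]. Its usual guarantee is relative to a set of priors. Ours is a guarantee under repeated testing.

Lemmas 2 and 3 below are infimum-convolution inequalities for separately convex functions. The method of proving such inequalities one coordinate at a time is Maurey's [12]. Related inequalities for bounded, binomial and Poisson variables appear in [9, 16]. Lemma 5 is a standard sprinkling argument, and tempering a likelihood is an established device [19]. What we add is an inequality whose cost is the observed log-likelihood ratio, and a way of applying it when the scale of the estimation error is unknown.

## 3 A Statistical Model of Redundant Classification

There are $d$ components, with independent failure indicators $B=(B_1,\dots,B_d)$ and unknown failure probabilities $q\in[0,1]^d$. A *failure mode* is a non-decreasing function $\phi:\{0,1\}^d\to\{0,1\}$. Its *minimal cut sets* are the minimal sets of components whose failure forces $\phi=1$. Given finitely many failure modes $\phi_m$ and known weights $l_m\ge0$, the expected loss at failure probabilities $y$ is

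$$h(y)=\sum_m l_m\,\mathbb E_y[\phi_m(B)].\tag{1}$$

We say that $h$ has *order at most* $r\ge 1$ if no minimal cut set of any $\phi_m$ has more than $r$ members.

For example, divide the demands into $J$ classes of known frequency, each requiring either an alarm or no alarm. Following Eckhardt and Lee [5], let classifiers fail independently within a class, so that they may be strongly correlated overall. A component is then one classifier on one class. Any monotone adjudicator, and any randomised hybrid of such adjudicators, has expected loss of the form (1). The weights carry the class frequencies and the costs of false positives and false negatives. A 2-out-of-3 voter has $d=3J$ and $r=2$, however finely the demands are divided.

Component $i$ is tested $n_i\ge1$ times and fails $K_i$ times. The counts $K_i\sim\mathrm{Bin}(n_i,q_i)$ are independent. Put $\hat q_i=K_i/n_i$ and

$$\delta(k,u)=u-k-k\log\frac uk,\qquad \delta(0,u)=u,\qquad D(y)=\sum_{i=1}^d\delta(K_i,n_iy_i).$$

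So $D$ is the Poisson log-likelihood ratio of $\hat q$ against $y$. We use it as a statistic, and make no Poisson approximation to the data. The binomial log-likelihood ratio is

$$D_{\rm bin}(y)=D(y)+\sum_{i=1}^d\delta(n_i-K_i,\;n_i-n_iy_i)\ \ge\ D(y).$$

With vector inequalities read coordinatewise, the *likelihood bound* with critical value $c$ is

$$H(c)=\max\{h(y):\ y\in[0,1]^d,\ y\ge\hat q,\ D(y)\le c\}.\tag{2}$$

Finally, fix a real number $w\ge2$. The assessor makes a claim only on the event

$$\mathcal A_w=\{K_i\le n_i/w\ \text{ for every } i\},$$

and otherwise reports $+\infty$. A bound $V$ therefore has confidence level $1-\alpha$ if $P(\mathcal A_w,\ V<h(q))\le\alpha$ for every $q$.

## 4 Depth of Redundancy vs Number of Components

Given $\alpha\in(0,1)$, put $p=w^2$ and $s=(w+1)^2$. Let $\ell>2$ be the solution of $p(1+\ell)e^{-\ell}=\alpha$, and define

$$c_0=\frac{s\ell}{p},\qquad c_r=c_0+rs\log\Big(e+\frac{c_0}{rs}\Big).\tag{3}$$

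**Theorem 1.** *Let $h$ have the form (1) and order at most $r$. For every $d$, all test sizes $n_i$ and every $q\in[0,1]^d$,*

$$P\big(\mathcal A_w,\ H(c_r)<h(q)\big)\le\alpha.$$

*For $w=2$ we have $c_r\le4.2\log(1/\alpha)+9(r+1)$.*

Appendices A to D give the proof. Its main step is that giving slightly more weight to the observed failures makes up for the downward fluctuations of a convex function of the record. The total cost of doing so, measured by $D$, does not accumulate over components. An argument using the unbiasedness of $h(\hat q)$ then locates the scale of these fluctuations. The order $r$ enters only at the end, to limit how quickly $H(c)$ can grow with $c$.

The following cases show how the bound behaves.

- **Series systems.** With $n$ tests of each component and $k$ failures in total, the bound on system failure probability is at most $(\sqrt k+\sqrt{c_1})^2/n$, whatever $d$ is. This follows from (5) and (7) in appendix A.
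- **Failure-free records.** Let $L=\log(1/\alpha)$ and $n_i\ge L$. Every $y$ with $\sum n_iy_i\le L/2$ produces a failure-free record with probability above $\alpha$. So every valid method must report at least $h(y)$ on that record. With $\lceil 2c_r/L\rceil$ times as many failure-free tests, $H(c_r)$ is no larger than any such report.
- **High confidence.** For fixed $r$ and $w$, the ratio $c_r/\log(1/\alpha)$ tends to $(1+1/w)^2$ as $\alpha\to0$. Proposition 1 shows that no valid ratio is below $1$.

The constants are conservative. For $\alpha=0.01$ and $w=2$, we have $c_0\approx18.5$ and $c_2\approx42.2$. The asymptotic critical value of a joint likelihood region is about $44$ when $d=60$, and about $553$ when $d=1000$.

### 4.1 Implications for Dependent Classifiers

Now let the indices $1,\dots,d$ label *events*, partitioned into groups. Each group is tested a fixed number of times, and all tests are independent. A test of a group produces at most one of its events, namely event $i$ with probability $q_i$. Let $K_i$ count event $i$, and let $n_i$ be the number of tests of its group.

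A group might be several classifiers run on common demands. Its events are then cells of their joint response table, as in [14]. Nothing is assumed about dependence within the group, and its adjudicator need not be monotone.

**Theorem 2.** *In this model, let $h$ be a polynomial of degree at most $r$ with non-negative coefficients. Suppose each monomial contains at most one variable from each group, to the first power. Define $H$ by (2), with $[0,\infty)^d$ in place of $[0,1]^d$. Then, for every $w\ge2$,*

$$P\big(H(c_r)<h(q)\big)\le\alpha.$$

Here a claim is made for every record, so $w$ may be chosen to minimise $c_r$.

## 5 Calibrating Conservative Bayesian Assessment

Return to the model of section 3, and write $P_y(K)$ for the binomial likelihood. Let $U(c)$ be the supremum in the following problem, over all priors $\pi$ for an unknown vector $Q\in[0,1]^d$:

$$\begin{aligned}\underset{\pi}{\text{maximise}}\quad&\mathbb E_\pi[\,h(Q)\mid K\,]\\ \text{subject to}\quad&\mathbb E_\pi[\,P_Q(K)\,]\ge\mu,\qquad\text{where }\ \mu=e^{-c}P_{\hat q}(K).\end{aligned}$$

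This is the system version of the problem in [14]. That problem has an equality constraint, which gives the same value on $\mathcal A_w$. Indeed, prior mass placed at $(1,\dots,1)$ lowers the probability of the record without changing the posterior.

**Corollary 1.** *Let $h$ have the form (1) and order at most $r$. Let $0<\eta<1/4$ with $\eta\le1/w$, and suppose $n_i\ge c_r/\eta$ for every $i$. Then, for every $q$,*

$$P\Big(K_i\le\eta n_i\text{ for every }i,\ \ U\Big(\frac{c_r}{1-4\eta}\Big)<h(q)\Big)\le\alpha.$$

So $\mu$ need not be elicited. It can be set to a fixed fraction of the maximum likelihood, and the fraction does not depend on the number of classifiers.

For very deep redundancy, the dependence on $r$ can be removed by giving the evidence less weight. Define the *tempered* CBI bound

$$\widetilde U(c)=\sup\left\{\frac{\int h\,e^{-D/s}\,d\pi}{\int e^{-D/s}\,d\pi}\ :\ \int e^{-D/s}\,d\pi\ge e^{-c/s}\right\}.$$

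**Theorem 3.** *Let $h$ have the form (1), with minimal cut sets of any size. For every $d$, all test sizes and every $q$,*

$$P\big(\mathcal A_w,\ \widetilde U(c_0)<h(q)\big)\le\alpha.$$

*The same holds with $\widetilde U(c_0)$ replaced by*

$$\alpha^{-1/p}\max_{\hat q\le y\le 1}h(y)\,e^{-D(y)/s}.\tag{4}$$

*For $w=2$ we have $c_0\le3\log(1/\alpha)+6.1$.*

The explicit bound (4) suits records with few failures. For a 1-out-of-2 system with $n\ge9$ failure-free tests per channel, $w=2$ and $\alpha=0.01$, it is about $35/n^2$. For large $n$, no valid method can report less than about $5.3/n^2$.

## 6 Limits on the Critical Value

**Proposition 1.** *Fix $w\ge2$, and let $V$ denote either $H$ or $U$.*

*(a) For one component and any $c>0$, we have $\sup_{n,q}P(\mathcal A_w,\ V(c)<q)\ge e^{-c}$.*

*(b) For $h(y)=y_1\cdots y_r$, with $n_i=r^2$ and $q_i=2/r^2$, we have $P(\mathcal A_w,\ V(r/50)<h(q))\to1$ as $r\to\infty$.*

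*(c) For $h(y)=d^{-1}\sum y_i$, with $n_i=1$, $q_i=1/2$ and $c$ fixed, we have $\liminf_{d\to\infty}P(H(c)<h(q))\ge1/2$.*

Parts (a) and (b), with Theorem 1, show that for $\alpha\le1/2$ the smallest critical value for $H$ that is valid for all systems of order at most $r$ is

$$\Theta\big(r+\log(1/\alpha)\big).$$

Part (b) also shows that untempered CBI with a fixed critical value can be optimistic with probability close to one. Part (c) shows that the event $\mathcal A_w$ cannot simply be dropped from Theorem 1.

## 7 Conclusions

For monotone systems of independent components that pass most of their tests, the margin needed in a likelihood assessment is set by the confidence level and the size of the minimal cut sets. Adding classifiers or demand classes does not increase it, as long as the cut sets stay small.

Several limitations remain. We have found the order of the critical value, and not its best constants. The system and the test sizes must be fixed before testing, so an adjudicator chosen from the same data is not covered. The independence assumptions need separate justification. Finally, (2) may be a non-convex optimisation, although any upper bound on it inherits the guarantee.

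## Appendix A. An Inequality for Sums of Trials

For vectors, write $|u|=\sum u_i$ and $\delta(k,u)=\sum\delta(k_i,u_i)$. On $\{0\le k\le u\}$, the function $\delta$ is convex and positively homogeneous. Hence

$$\delta(k+k',u+u')\le\delta(k,u)+\delta(k',u').\tag{5}$$

Each derivative in $u_i$ lies in $[0,1]$, so

$$\delta(k,v)\le\delta(k,u)+|v|-|u|\qquad(k\le u\le v).\tag{6}$$

For scalars, the inequality $\log x\le2(\sqrt x-1)$ gives

$$\delta(k,u)\ge(\sqrt u-\sqrt k)^2.\tag{7}$$

**Lemma 1.** *Let $0\le\varepsilon\le e^{1/s}-1$ and $W=1/(1-p\varepsilon)$. Then $1\le W\le w$ and*

$$\big[(1+\varepsilon W)\,e^{-\delta(1,W)/s}\big]^{-p}\le1-p\varepsilon.$$

*Proof.* Since $e^{1/s}-1\le1/(s-1)$, we have $p\varepsilon\le w/(w+2)$. So $1\le W\le(w+2)/2\le w$. Put $z=W-1=p\varepsilon W$. Then

$$p\log(1+\varepsilon W)-\log W=\int_0^z\frac{p-1}{p+x}\cdot\frac{x}{1+x}\,dx\ \ge\ \frac{p-1}{p+w}\,\delta(1,W).$$

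For $w\ge2$,

$$\frac{p-1}{p+w}=\frac{w-1}{w}\ge\frac{w^2}{(w+1)^2}=\frac ps.$$

Thus $p\log(1+\varepsilon W)-(p/s)\,\delta(1,W)\ge\log W$, which is the claim. ∎

Let $\mathcal G$ be the class of positive functions $g$ on $[0,\infty)^d$ such that, in each coordinate $u_i$ separately,

- $g$ is convex and non-decreasing, and
- $g(u)e^{-u_i/s}$ is non-increasing.

This class is closed under non-negative shifts of the argument and under averaging. Define

$$g^\dagger(k)=\sup_{k\le u\le wk}g(u)\,e^{-\delta(k,u)/s}.$$

**Lemma 2.** *Let $K$ be a finite sum of independent vectors, each equal to $0$ or to one of the unit vectors $e_i$. For every $g\in\mathcal G$,*

$$\mathbb E\big[g^\dagger(K)^{-p}\big]\le\big(\mathbb E\,g(K)\big)^{-p}.$$

*Proof.* We use induction on the number of summands. The empty sum gives equality. Write $K=X+K'$, where $X$ is the first summand, and let $\pi_i=P(X=e_i)$.

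The function $G(a)=\mathbb E\,g(a+K')$ lies in $\mathcal G$. So $\varepsilon_i=G(e_i)/G(0)-1$ lies in $[0,e^{1/s}-1]$. Take $W_i$ from Lemma 1. Since $W_i\ge1$, convexity gives

$$G(W_ie_i)\ge G(0)(1+\varepsilon_iW_i).$$

Let $g_i(u)=g(W_ie_i+u)$. By (5), and because $1\le W_i\le w$,

$$g^\dagger(e_i+k)\ge e^{-\delta(1,W_i)/s}\,g_i^\dagger(k).$$

The induction hypothesis for $g_i$, followed by Lemma 1, yields

$$\mathbb E\big[g^\dagger(e_i+K')^{-p}\big]\le\big[e^{-\delta(1,W_i)/s}G(W_ie_i)\big]^{-p}\le G(0)^{-p}(1-p\varepsilon_i).$$

The induction hypothesis for $g$ gives $\mathbb E[g^\dagger(K')^{-p}]\le G(0)^{-p}$. Put $\bar\varepsilon=\sum\pi_i\varepsilon_i$ and average over $X$:

$$\mathbb E\big[g^\dagger(K)^{-p}\big]\le G(0)^{-p}(1-p\bar\varepsilon)\le\big[G(0)(1+\bar\varepsilon)\big]^{-p}=\big(\mathbb E\,g(K)\big)^{-p}.\qquad∎$$

## Appendix B. A Moment Inequality for the Likelihood

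From here on we treat both models together.

- In the model of section 3, let $\mathcal Y=[0,1]^d$ and $\mathcal A=\mathcal A_w$.
- In the model of section 4.1, let $\mathcal Y=[0,\infty)^d$ and let $\mathcal A$ contain every record.

Put $\mathcal Y_K=\{y\in\mathcal Y:y\ge\hat q\}$. In both models $K$ is a sum as in Lemma 2, and there are finitely many records. The function $h$ is non-negative on $\mathcal Y$, and is affine and non-decreasing in each coordinate. By independence, $\mathbb E\,h(\hat q)=h(q)$.

**Lemma 3.** *Let $F:\mathcal Y\to[0,\infty)$ be continuous, of at most polynomial growth, and convex and non-decreasing in each coordinate. Let $\mathcal E\subseteq\mathcal A$ be a set of records, and let $Z$ be a positive function on $\mathcal E$ with*

$$\sup_{y\in\mathcal Y_K}F(y)\,e^{-D(y)/s}\le Z.$$

*Then $\big(\mathbb E\,F(\hat q)\big)^p\ \mathbb E\big[Z^{-p}\mathbf 1_{\mathcal E}\big]\le1$.*

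*Proof.* We may assume $F>0$, by adding $\tau>0$ to both $F$ and $Z$ and then letting $\tau\to0$. Put $f(v)=F(v_1/n_1,\dots,v_d/n_d)$. We construct a majorant $g\in\mathcal G$ of $f$.

*When $\mathcal Y=[0,\infty)^d$,* take

$$g(u)=\sup_{z\ge0}f(u+z)\,e^{-|z|/s}=\sup_{v\ge u}f(v)\,e^{(|u|-|v|)/s}.$$

This is finite. The first form shows that it is convex and non-decreasing in each coordinate. The second shows that $g(u)e^{-|u|/s}$ is non-increasing.

*When $\mathcal Y=[0,1]^d$,* take

$$g(u)=\max\big\{f(v)\,e^{(|u|-|v|)/s}:\ \min(u_i,n_i)\le v_i\le n_i\text{ for every }i\big\}.$$

Again $g(u)e^{-|u|/s}$ is non-increasing. Suprema preserve convexity and monotonicity, so it is enough to check these two properties when $d=1$. Then $g$ is continuous. Fix $u_0>0$, and let $v_0$ attain the maximum there.

- If $v_0=n$, then $u\mapsto f(n)e^{(u-n)/s}$ lies below $g$ and meets it at $u_0$.
- If $v_0<n$, then $u\mapsto f(u+v_0-u_0)e^{(u_0-v_0)/s}$ lies below $g$ near $u_0$ and meets it at $u_0$.

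Both functions are convex and non-decreasing. So $g$ has a local supporting line of non-negative slope at every $u_0>0$. Suppose $g$ exceeded one of its chords, and consider the leftmost point of greatest excess. The supporting line there must be parallel to the chord. The excess is then equally large slightly to the left, a contradiction. Hence $g$ is convex and non-decreasing.

In both cases $g\in\mathcal G$ and $g(K)\ge F(\hat q)$. On $\mathcal A$, if $K\le u\le wK$, then every $v$ in the definition of $g(u)$ satisfies $v\ge u$. For the cube, this is because $wK_i\le n_i$. By (6),

$$f(v)\,e^{(|u|-|v|-\delta(K,u))/s}\le f(v)\,e^{-\delta(K,v)/s}.$$

Therefore $g^\dagger(K)\le Z$ on $\mathcal E$, and Lemma 2 completes the proof. ∎

## Appendix C. Removing the Unknown Scale

**Lemma 4.** *Let $\mathcal E$ be the set of records in $\mathcal A$ for which some $\Delta>0$ satisfies*

$$h(y)-h(q)+\Delta\ \le\ \Delta\,e^{(D(y)-c_0)/s}\qquad\text{for all }y\in\mathcal Y_K.\tag{8}$$

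*Then $P(\mathcal E)\le\alpha$.*

*Proof.* Choose one such $\Delta$ for each record in $\mathcal E$. Put $\rho=e^{-c_0/s}$, so that $\rho^p=e^{-\ell}$. Let $\xi=h(\hat q)-h(q)$. Since $\mathbb E\,\xi=0$, its positive and negative parts have a common mean $m$.

Taking $y=\hat q$ in (8) gives $\xi\le-(1-\rho)\Delta$ on $\mathcal E$. If $m=0$, then $P(\mathcal E)=0$. Otherwise Markov's inequality gives

$$P(\mathcal E,\ \Delta>me^{\ell})\le\frac{e^{-\ell}}{1-\rho}\le\Big(1+\frac p\ell\Big)e^{-\ell}.\tag{9}$$

For $t\ge0$, let $F_t=(h-h(q)+t)^+$. This function meets the conditions of Lemma 3. We have $\mathbb E\,F_0(\hat q)=m$ and $\mathbb E\,F_t(\hat q)\ge t$. On $\mathcal E\cap\{\Delta\ge t\}$, inequality (8) allows the choice $Z=\rho\Delta$. Hence

$$\mathbb E\big[(m/\Delta)^p\,\mathbf 1_{\mathcal E}\big]\le e^{-\ell},\qquad\mathbb E\big[(t/\Delta)^p\,\mathbf 1_{\mathcal E}\mathbf 1_{\{\Delta\ge t\}}\big]\le e^{-\ell}.\tag{10}$$

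Whenever $0<\Delta\le me^\ell$,

$$1\le\Big(\frac m\Delta\Big)^p+p\int_m^{me^\ell}\Big(\frac t\Delta\Big)^p\mathbf 1_{\{\Delta\ge t\}}\,\frac{dt}t.$$

Indeed, the first term suffices if $\Delta<m$, and equality holds otherwise. Taking expectations over $\mathcal E$ and using (10),

$$P(\mathcal E,\ \Delta\le me^\ell)\le(1+p\ell)e^{-\ell}.$$

Add (9). Since $p\ge4$ and $\ell>2$, we have $2+p/\ell\le p$. So $P(\mathcal E)\le p(1+\ell)e^{-\ell}=\alpha$. ∎

## Appendix D. Proofs of the Confidence Bounds

**Lemma 5.** *Let $h$ be as in Theorem 1 or Theorem 2. For $a\le b$ in $\mathcal Y$ and $0<\theta\le1$,*

$$h(a+\theta(b-a))-h(a)\ge\theta^r\big(h(b)-h(a)\big).$$

*Proof.* In Theorem 2, the left side is a polynomial in $\theta$ of degree at most $r$ with non-negative coefficients, and the claim follows.

In Theorem 1, couple failure vectors $B^a\le B^b$ with probabilities $a$ and $b$, independently across components. Keep every failure of $B^a$, and keep each further failure of $B^b$ independently with probability $\theta$. The resulting vector has failure probabilities $a+\theta(b-a)$. Suppose $\phi_m(B^a)=0$ and $\phi_m(B^b)=1$. Then $B^b$ contains a minimal cut set, which is kept with probability at least $\theta^r$. Sum over $m$ with weights $l_m$. ∎

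**Proof of Theorems 1 and 2.** Take a record in $\mathcal A$ with $H(c_r)<h(q)$. Let $a$ attain $H(c_0)$, and put $\Delta=h(q)-h(a)>0$. By Lemma 4 it is enough to verify (8), which now reads

$$h(y)-h(a)\le\Delta\,e^{(D(y)-c_0)/s}.$$

If $D(y)\le c_0$, the left side is at most $0$. If $c_0<D(y)\le c_r$, it is less than $\Delta$. So the inequality holds in both cases.

Suppose $D(y)>c_r$. Let $b$ be the coordinatewise maximum of $a$ and $y$, so that $D(b)\le D(a)+D(y)$. Put $\theta=(c_r-c_0)/D(y)\in(0,1)$. By convexity,

$$D(a+\theta(b-a))\le D(a)+\theta D(y)\le c_r.$$

Hence $h(a+\theta(b-a))<h(q)$, and Lemma 5 gives

$$h(y)-h(a)\le h(b)-h(a)\le\Delta\Big(\frac{D(y)}{c_r-c_0}\Big)^r.$$

It remains to show that $(x/(c_r-c_0))^r\le e^{(x-c_0)/s}$ for $x\ge c_r$. Since $c_r\ge rs$, the function $x^re^{-x/s}$ decreases on this range, so we need only check $x=c_r$. There, because $c_r-c_0\ge rs$,

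$$\frac{c_r}{c_r-c_0}\le1+\frac{c_0}{rs}\le e+\frac{c_0}{rs}=e^{(c_r-c_0)/(rs)}.$$

This proves (8).

For the numerical bounds, take $w=2$ and $L=\log(1/\alpha)$. Then $\ell=L+\log4+\log(1+\ell)$. Concavity gives $\log(1+\ell)\le\log4+(\ell-3)/4$, so $\ell\le\frac43(L+2.023)$ and $c_0\le3L+6.1$. Since $\log(e+x)\le1+x/e$,

$$c_r\le(1+1/e)\,c_0+9r\le4.2L+9(r+1).\qquad∎$$

**Proof of Corollary 1.** Suppose $K_i\le\eta n_i$ for every $i$, and let $y$ attain $H(c_r)$. By (7), $\sqrt{n_iy_i}\le\sqrt{K_i}+\sqrt{c_r}$, so $y_i\le4\eta$. At a point $x$ of the $i$th coordinate, the derivatives of $D$ and $D_{\rm bin}$ are

$$\frac{n_i(x-\hat q_i)}{x}\qquad\text{and}\qquad\frac{n_i(x-\hat q_i)}{x(1-x)}.$$

Integrating from $\hat q_i$ to $y_i$ gives $D_{\rm bin}(y)\le c_r/(1-4\eta)$. So the point prior at $y$ is feasible, and $U(c_r/(1-4\eta))\ge H(c_r)$. The record lies in $\mathcal A_w$, so Theorem 1 applies. ∎

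**Proof of Theorem 3.** Put $\lambda=e^{-D/s}$ and $\rho=e^{-c_0/s}$, and suppose $\widetilde U(c_0)<h(q)$. As $\pi$ ranges over priors on the compact set $\mathcal Y_K$, the pairs

$$\Big(\int(h-h(q))\lambda\,d\pi,\ \int(\lambda-\rho)\,d\pi\Big)$$

form a compact convex set that misses $[0,\infty)^2$. By strict separation, there are $\beta_1,\beta_2\ge0$ with

$$\beta_1(h-h(q))\lambda+\beta_2(\lambda-\rho)<0\qquad\text{on }\mathcal Y_K.$$

By compactness we may take both coefficients positive. Then $\Delta=\beta_2/\beta_1$ satisfies (8), and Lemma 4 applies.

For (4), there is nothing to prove if $h(q)=0$. Otherwise apply Lemma 3 with $F=h$ and $Z=\alpha^{1/p}h(q)$, on the set of records in $\mathcal A_w$ where (4) is below $h(q)$. That set has probability at most $\alpha$. ∎

## Appendix E. Proof of Proposition 1

**(a)** If $K=0$, then $D(y)=ny$, so $H(c)\le c/n$. Every feasible prior has $\mathbb E_\pi[e^{D_{\rm bin}(Q)}\mid K]\le e^c$. Since $D\le D_{\rm bin}$, Jensen's inequality gives $U(c)\le c/n$ as well. Take $q=c'/n$ with $c'>c$. The record $K=0$ lies in $\mathcal A_w$, and its probability tends to $e^{-c'}$ as $n\to\infty$. Let $c'\downarrow c$.

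**(b)** Both bounds satisfy $V(c)\le e^c\max_y h(y)e^{-D(y)}$. The function $u\,e^{-\delta(k,u)}$ is greatest at $u=k+1$. Its logarithm there is

$$a_k=(k+1)\log(k+1)-k\log k-1.$$

Therefore

$$V(c)\le h(q)\exp\Big(c+\sum_{i=1}^r(a_{K_i}-\log2)\Big).$$

Let $N$ be Poisson with mean $2$. Direct evaluation gives $\sum_{k\le7}a_k2^k/k!<4.931$. For $k\ge8$ we have $a_k\le\log(k+1)\le k/3$, so the remaining terms total less than $0.023$. Hence

$$\mathbb E\,a_N<4.954\,e^{-2}<\log2-0.022.$$

By Le Cam's inequality [4], $K$ is within total variation distance $\sum n_iq_i^2=4/r$ of $r$ independent copies of $N$. The law of large numbers now gives $P(V(r/50)<h(q))\to1$. Markov's inequality gives $P(\mathcal A_w)\ge1-2w/r\to1$.

**(c)** Here $H(c)\le(\sum K_i+c)/d$. By the central limit theorem, $P(\sum K_i+c<d/2)\to1/2$. ∎
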